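# The Least Sample Size for Validation up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many test examples are needed to estimate the generalization error of a classifier within $\varepsilon$ with reliability $1-\delta$. The loss takes values in $[0,1]$, the sample size is fixed in advance, and the estimator may be any randomized function of the test losses. Our formula is correct up to an absolute additive constant, simultaneously for all $0<\varepsilon<1/2$ and $0<\delta\le 1/2$. It contains the norm of a tridiagonal matrix with Gaussian weights, which governs the passage from the normal approximation to large deviations. The lower bound already holds for the 0-1 loss. For small $\varepsilon$ it follows that Jaworski's two-sided sample sizes for the empirical error can be reduced by an amount of order $\varepsilon^{-1}\sqrt{\ln(1/\delta)}+\ln(1/\delta)$, and by no more.

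**Keywords:** model assessment, hold-out estimate, minimax sample size, fixed-width confidence interval, Jacobi matrix

## 1. Introduction

Jaworski [6] computed, for the 0-1 loss, the least test sample for which the empirical error is within $\varepsilon$ of the generalization error with reliability $1-\delta$. Chen [4] gave a related computation. Jaworski's closing remarks suggest that other estimators might give more information. We find the limit of such improvements for the two-sided bound.

Let $m^*(\varepsilon,\delta)$ be the least sample size when every randomized estimator is allowed. Let $Q$ be the standard normal upper tail, and define $z$ by $2Q(z)=\delta$. We prove that there is an absolute constant $C$ such that

$$\left|\,m^*(\varepsilon,\delta)-\frac{z^2-2\ln\big(2/\Lambda(z\varepsilon)\big)}{-\ln(1-4\varepsilon^2)}\,\right|\le C\qquad\text{for all }0<\varepsilon<\tfrac12,\ \ 0<\delta\le\tfrac12, \tag{1}$$

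where

$$\Lambda(t)=\sup\Big\{2\sum_{j\in\mathbb Z}e^{-8t^2(x+j)^2}\psi_j\psi_{j+1}\ :\ x\in\mathbb R,\ \sum_j\psi_j^2=1\Big\}. \tag{2}$$

The function $\Lambda$ decreases from 2 to 1. For fixed $\delta$ the fraction in (1) is $z^2/(4\varepsilon^2)-z/\varepsilon+O(1)$. When $z\varepsilon$ is large, the problem is essentially a test between the error rates $\frac12\pm\varepsilon$. In between, a whole arithmetic progression of error rates contributes.

The standard bounds valid for all $\varepsilon$ and $\delta$ are Le Cam's two-point lower bound and Chernoff's upper bound for an affine estimator, as in Juditsky and Nemirovski [7]. For small $\varepsilon$ they leave a gap of order at least $\varepsilon^{-2}$ examples. Optimal fixed-width intervals can also be computed numerically, by the method of Asparouhov and Lorden [1] and its extension by Bartroff and Chakraborty [2]. We know of no earlier formula with a uniformly bounded error.

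Section 2 contains the definitions and the properties of $\Lambda$. In Section 3 we study tests between two error rates. Sections 4 and 5 give the two halves of (1), and Section 6 draws the consequences.

## 2. The basic definitions

A classifier $f$ is fixed. Its test losses $\ell_1,\dots,\ell_m\in[0,1]$ are independent and identically distributed, and their mean $p=\mathcal E(f)$ is the *generalization error*. An *estimator* $T$ is a function of the losses and of independent random numbers. It is *valid* if

$$\mathrm P(|T-p|>\varepsilon)\le\delta$$

for every distribution of the loss. Thus $m^*(\varepsilon,\delta)$ is the least $m\ge1$ for which a valid estimator exists.

Replace each $\ell_i$ independently by 1 with probability $\ell_i$ and by 0 otherwise. The sum $S$ of the results is binomial with parameters $m,p$. Let $\tilde S$ be $S$ plus an independent variable uniform on $(-\frac12,\frac12)$. We write

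$$D(w\|p)=w\ln\frac wp+(1-w)\ln\frac{1-w}{1-p},\qquad \kappa=-\ln(1-4\varepsilon^2)=2D\big(\tfrac12\,\big\|\,\tfrac12\pm\varepsilon\big),\qquad L(t)=\ln\frac2{\Lambda(t)}.$$

The standard normal density and distribution function are $\varphi$ and $\Phi$.

We always assume $\delta\le\frac12$, so that $z>0.67$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. "Small $\varepsilon$" means $\varepsilon\le\varepsilon_1$, where $\varepsilon_1>0$ is a sufficiently small absolute constant. In particular, it does not depend on $\delta$.

**Lemma 2.1.** The function $\Lambda$ is nonincreasing on $(0,\infty)$, and $|\Lambda(t)-\Lambda(t')|\lesssim|\ln(t/t')|$. Moreover,

$$1\le\Lambda(t)\le1+2e^{-2t^2},\qquad 2t-2t^2\le L(t)\le2t.$$

Consequently $\min(t,\frac12)\le L(t)\le\min(2t,\ln2)$.

**Proof:**
We may take $\psi\ge0$ in (2), which gives monotonicity. Replacing $t$ by $t'$ changes each weight by $O(|\ln(t/t')|)$, which gives the second claim. The choice $x=0$, $\psi_0=\psi_1=2^{-1/2}$ shows that $\Lambda\ge1$. At most one $j$ has $|x+j|<\frac12$, so $\Lambda\le1+2e^{-2t^2}$.

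Insert $\psi_j=e^{-2t(x+j-1/2)^2}$ into the homogeneous form of (2) and integrate over $x\in[0,1]$. This gives $\Lambda\ge2e^{-t}(1+2t)^{-1/2}\ge2e^{-2t}$.

Finally, put $\beta=4t-8t^2$ and use $2\psi_j\psi_{j+1}\le e^{-\beta(x+j)}\psi_j^2+e^{\beta(x+j)}\psi_{j+1}^2$. With $y=x+j-\frac12$, the resulting coefficient of $\psi_j^2$ is

$$2e^{-2t+2t^2}e^{-8t^2y^2}\cosh(4ty)\le2e^{-2t+2t^2}.\qquad\square$$

From now on

$$t=z\varepsilon,\qquad \Lambda=\Lambda(t),\qquad L=L(t),\qquad W(x)=8t^2x^2.$$

Note that $\Lambda\ge2-4t$.

**Definition 2.1.** A *section* of a function $U:\mathbb R\to[0,\infty)$ is a symmetric tridiagonal matrix $J$ with rows $0,\dots,n$, zero diagonal, and entries $J_{j,j+1}=e^{-U(x_j)}$, where $x_j=x_0+j$ and $x_0\in\mathbb R$.

We denote the largest eigenvalue of a section by $\lambda$. Its positive unit eigenvector, extended by zero to $\mathbb Z$, is denoted by $\psi$. The number $\Lambda$ is the supremum of $\lambda$ over the sections of $W$.

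**Lemma 2.2.** Let $0<h\le1$, $G=\min(W,h)$ and $U\ge G/2$. If a section of $U$ has $\lambda\ge2-5t$, then, with $G_j=G(x_j)$,

$$\sum_j(\psi_j-\psi_{j+1})^2\lesssim t,\qquad\sum_jG_j\psi_j\psi_{j+1}\lesssim t,\qquad\sum_jG_j^2\psi_j\psi_{j+1}\lesssim t^2.$$

**Proof:**
We have $1-e^{-U}\ge G/3$. Hence every nonnegative vector $\chi$ supported on $\{0,\dots,n\}$ satisfies

$$2\|\chi\|^2-\langle\chi,J\chi\rangle\ge\sum_j(\chi_j-\chi_{j+1})^2+\frac23\sum_jG_j\chi_j\chi_{j+1}. \tag{3}$$

Taking $\chi=\psi$ gives the first two bounds.

The third bound is trivial for $t\ge1$, so let $t<1$. Put $g_j=\max(G_{j-1},G_j)^{1/2}$ and $\chi_j=g_j\psi_j$. The function $\sqrt G$ is $\sqrt8\,t$-Lipschitz, so the eigenvalue equation gives

$$\lambda\|\chi\|^2-\langle\chi,J\chi\rangle=\sum_je^{-U(x_j)}\psi_j\psi_{j+1}(g_{j+1}-g_j)^2\le8t^2.$$

Also $g_j^2\le2G_j+16t^2$ and $\psi_j^2\le2\psi_j\psi_{j+1}+(\psi_j-\psi_{j+1})^2$, whence $\|\chi\|^2\lesssim t$. The left side of (3) is therefore $O(t^2)$. Since $g_jg_{j+1}\ge G_j$, the third bound follows. □

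## 3. Bounds for two values of the generalization error

**Lemma 3.1.** Let $v>0$, and let $w(1-w)\le v$ for all $w$ between $p$ and $\tau/m$. Then

$$\mathrm P_p(\tilde S\le\tau)\le Q\Big(\frac{mp-\tau-2}{\sqrt{mv}}\Big)\ \text{ if }\tau\le mp-2,\qquad \mathrm P_p(\tilde S>\tau)\le Q\Big(\frac{\tau-mp-2}{\sqrt{mv}}\Big)\ \text{ if }\tau\ge mp+2.$$

**Proof:**
Zubkov and Serov [12] proved that

$$\mathrm P_p(S\le k)\le Q\Big(\sqrt{2mD\big(\tfrac{k+1}m\big\|p\big)}\Big)$$

for $0<p<1$ and integers $k\ge0$ with $k+1<mp$. Take $k=\lfloor\tau+\frac12\rfloor$ and use $D(w\|p)=\int_w^p\frac{q-w}{q(1-q)}\,dq\ge\frac{(p-w)^2}{2v}$. The cases $k<0$ and $p\in\{0,1\}$ are trivial. The second inequality follows by symmetry. □

Put $r(w,p)=\operatorname{sgn}(p-w)\sqrt{2D(w\|p)}$. Then $r(w,p)=(p-w)R(w,p)$, where $R$ is smooth and positive on $(0,1)^2$, and

$$R(p,p)=(p(1-p))^{-1/2},\qquad R(1-w,1-p)=R(w,p).$$

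**Lemma 3.2.** There is a smooth function $\gamma$ such that, for large $m$ and for $p$ and $w=\tau/m$ in $[\frac15,\frac45]$,

$$\Phi^{-1}\big(\mathrm P_p(\tilde S>\tau)\big)=\sqrt m\,r(w,p)-\frac{\gamma(w)}{\sqrt m}+O\Big(\frac{1+\sqrt m\,|p-w|}{m}\Big).$$

**Proof:**
First let $\tau\in\mathbb Z+\frac12$, allowing $w\in[\frac16,\frac56]$. By the beta integral for the binomial tail, $p\mapsto\mathrm P_p(\tilde S>\tau)$ is the distribution function of a density proportional to $e^{-mD(w\|p)}(p(1-p))^{-1/2}$. In the variable $r=r(w,p)\in\mathbb R$, the density is proportional to $e^{-mr^2/2}g(r)$, where

$$g=R(w,p)\sqrt{p(1-p)},\qquad g(0)=1.$$

Put $\gamma(w)=g'(0)$. Then $\ln g(r)=\gamma r+O(r^2)$ on the whole line. For $|r|\le1$ this is Taylor's formula. For $|r|\ge1$ it follows from $R\asymp|r|$ and $|\ln(p(1-p))|\lesssim r^2$.

Thus $\rho=\sqrt m\,r-\gamma/\sqrt m$ has density $\varphi(\rho)\exp O((1+\rho^2)/m)$. Integrating from $\rho$ away from the origin gives a tail equal to $Q(|\rho|)\exp O((1+\rho^2)/m)$. Since $-(\ln Q)'(y)\asymp1+|y|$ for $y\ge-1$, the normal quantile differs from $\rho$ by $O((1+|\rho|)/m)$, as claimed.

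Between consecutive points of $\mathbb Z+\frac12$ the probability is linear in $\tau$. The two endpoint quantiles differ by $O(m^{-1/2})$, and between them $\varphi$ varies by a factor $\exp O((1+|\rho|)/\sqrt m)$, which is bounded. So the quantile is within $O((1+|\rho|)/m)$ of its linear interpolant. The proposed main term is within $O(m^{-3/2})$ of its own linear interpolant. □

We describe the sample size by the number $E=(z^2-m\kappa)/2$, and work under the assumption

$$\varepsilon\text{ is small},\qquad 0\le E\le\min(3t,1). \tag{4}$$

Under (4), $2\varepsilon\sqrt m/z\to1$ and $m\varepsilon\to\infty$ as $\varepsilon\to0$, uniformly in $\delta$. Our aim is to show that the critical value of $E$ is $L+O(\varepsilon^2)$.

Consider the two error rates $s\pm\varepsilon$. Write $s=\frac12+u$ and $u=2\varepsilon x$, so that $W=W(x)=2z^2u^2$. For a threshold $\tau$, define $X,Y,\xi,\eta$ by

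$$\mathrm P_{s-\varepsilon}(\tilde S>\tau)=Q(X),\quad\mathrm P_{s+\varepsilon}(\tilde S\le\tau)=Q(Y),\qquad X=z+\frac\xi z,\quad Y=z+\frac\eta z. \tag{5}$$

**Lemma 3.3.** Assume (4), $|u|\le\frac14$ and $|\tau/m-s|\le2\varepsilon$. Put $\omega=\varepsilon^2(1+W)+W^2/z^2$. Then

$$\xi+\eta=2(W-E)+O\big(\omega+\varepsilon(|u|+\varepsilon)|\xi|\big).$$

**Proof:**
Put $y=\tau/m-s$. When we apply Lemma 3.2 to both rates, the terms containing $\gamma$ cancel:

$$X+Y=2\varepsilon\sqrt m\,\Delta+O(z/m),\qquad\Delta(u,y,\varepsilon)=\frac{r(s+y,s+\varepsilon)-r(s+y,s-\varepsilon)}{2\varepsilon}.$$

The function $\Delta$ is smooth, even in $\varepsilon$, and invariant under $(u,y)\mapsto(-u,-y)$. Also $\Delta(0,0,\varepsilon)=\sqrt\kappa/\varepsilon$ and $\Delta(u,0,0)=2(1-4u^2)^{-1/2}$. Hence

$$X+Y=2\sqrt{m\kappa}\,\big(1+2u^2+O(u^4+\varepsilon^2u^2+|uy|+y^2)\big)+O(z/m).$$

Now $z\sqrt{m\kappa}=z^2-E+O(\varepsilon^2)$, $z^2/m\asymp\varepsilon^2$, and $Eu^2\lesssim\varepsilon^2+z^2u^4$. Therefore

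$$\xi+\eta=2(W-E)+O(\omega+z^2|uy|+z^2y^2). \tag{6}$$

It remains to bound $y$. By Lemma 3.2, $X=-\sqrt m\,r(s+y,s-\varepsilon)+O(m^{-1/2})$. In particular $|\xi|\lesssim z^2$. The symmetry of $R$ gives

$$-r(s,s-\varepsilon)=\sqrt\kappa+O(\varepsilon u^2+\varepsilon^2|u|).$$

Since $-\partial_wr\asymp1$ and $X-\sqrt{m\kappa}=\xi/z+O(\varepsilon)$, we obtain

$$|y|\lesssim\varepsilon|\xi|/z^2+\varepsilon^2/z+\varepsilon u^2+\varepsilon^2|u|.$$

Substitute this into (6), and use $|\xi|\lesssim z^2$, $z|u|\le1+W$ and $\varepsilon|u|^3\le\varepsilon^2u^2+u^4$. □

The next lemma makes the condition "two errors add up to at most $\delta$" nearly linear. Put $F(0)=0$ and $F(A)=Q(z-z^{-1}\ln A)$ for $A>0$. Then $F(1)=\delta/2$, and the two probabilities in (5) are $F(e^{-\xi})$ and $F(e^{-\eta})$. Define

$$\tilde F(A)=\begin{cases}F(A)&\text{if }0\le A\le1,\\ \delta-F(2-A)&\text{if }1\le A\le2.\end{cases}$$

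This function is increasing, and $\tilde F(A)+\tilde F(2-A)=\delta$.

**Lemma 3.4.**

1. If $F(A)+F(B)\le\delta$, then $A+B\le2$.
2. For $0<A\le2$ we have $\tilde F(A)=F(A')$, where $\min(A,1)\le A'\le A$ and $\ln(A/A')\lesssim(A-1)_+^4/z^2$.

**Proof:**
We have $F'(A)=z^{-1}\varphi(z)\exp(-\ln^2A/(2z^2))$. For $0\le v<1$, the difference $\ln^2(1-v)-\ln^2(1+v)$ is nonnegative, and its integral over $[0,h]$ is $O(h^4)$. Therefore

$$0\le F(1+h)+F(1-h)-\delta\lesssim\frac{\varphi(z)}z\cdot\frac{h^4}{z^2}\qquad(0\le h\le1).$$

The left inequality and the strict monotonicity of $F$ give the first claim. The two inequalities give the second, because $F'\gtrsim\varphi(z)/z$ on $[1,2]$. □

## 4. Lower bound for 0-1 loss function

**Theorem 4.1.** Let $0<\varepsilon<\frac12$ and $0<\delta\le\frac12$. If an estimator based on $m$ losses satisfies $\mathrm P(|T-p|>\varepsilon)\le\delta$ for every 0-1 valued loss, then

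$$m\ge\frac{z^2-2L}\kappa-O(1).$$

**Proof:**
*Small $\varepsilon$.* We first assume (4) and show that $E\le L+O(\varepsilon^2)$.

Choose a section of $W$ with $\lambda>\Lambda-\varepsilon^2\ge2-5t$. Put $u_j=2\varepsilon x_j$ and $s_j=\frac12+u_j$, and let $W_j,\omega_j$ be the corresponding values of $W,\omega$. The laws of $T$ for $0<p<1$ all have the same countable set of atoms. After a slight shift of $x_0$, no $s_j$ is an atom.

Call $j\in\{0,\dots,n-1\}$ *central* if $|u_j|\le\frac14$. For central $j$, the test $\{T>s_j\}$ between $s_j-\varepsilon$ and $s_j+\varepsilon$ has both errors at most $\delta$. By the Neyman–Pearson lemma, some test $\{\tilde S>\tau_j\}$ has no larger errors. Since $\delta\le\frac12$, Lemma 3.1 gives $|\tau_j/m-s_j|\le\varepsilon+2/m\le2\varepsilon$.

Define $\xi_j,\eta_j$ by (5), and put $A_j=e^{-\xi_j}$, $B_j=e^{-\eta_j}$. For all other $j$ put $A_j=B_j=0$. At $p=s_j-\varepsilon=s_{j-1}+\varepsilon$, the events $T>s_j$ and $T<s_{j-1}$ are disjoint failures of $T$. Hence $F(A_j)+F(B_{j-1})\le\delta$, and Lemma 3.4 yields

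$$\sum_j\big(A_j\psi_j^2+B_j\psi_{j+1}^2\big)\le2. \tag{7}$$

For central $j$, Lemma 3.3 gives

$$(1-k_j)\xi_j+\eta_j\le2(W_j-E)+O(\omega_j)$$

for some $k_j$ with $|k_j|\lesssim\varepsilon(|u_j|+\varepsilon)$. By (4), $|k_j|(W_j+E)\lesssim\omega_j$. Dividing by $2-k_j$, we get

$$\theta\xi_j+(1-\theta)\eta_j\le W_j-E+O(\omega_j),\qquad\theta=\tfrac12+O(|k_j|).$$

The weighted arithmetic–geometric mean inequality, followed by $e^y\ge1+y$, now gives

$$\begin{aligned}A_j\psi_j^2+B_j\psi_{j+1}^2&\ge\Big(\frac{A_j\psi_j^2}\theta\Big)^\theta\Big(\frac{B_j\psi_{j+1}^2}{1-\theta}\Big)^{1-\theta}\\&\ge2e^{E-W_j}\psi_j\psi_{j+1}\Big(1-C_0\,\omega_j-C_0\,\varepsilon(|u_j|+\varepsilon)\Big|\ln\frac{\psi_j}{\psi_{j+1}}\Big|\Big)\end{aligned} \tag{8}$$

with an absolute constant $C_0$. For noncentral $j\in\{0,\dots,n-1\}$ we have $\omega_j\ge z^2/64$. After enlarging $C_0$, the last expression in (8) is negative for these $j$, so the bound holds for them too.

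With $G=\min(W,1)$ we have

$$e^{-W_j}\omega_j\lesssim\varepsilon^2+\frac{G_j^2}{z^2},\qquad e^{-W_j}|u_j|\lesssim\frac{\sqrt{G_j}}z,\qquad\psi_j\psi_{j+1}\Big|\ln\frac{\psi_j}{\psi_{j+1}}\Big|\le\sqrt{\psi_j\psi_{j+1}}\,|\psi_j-\psi_{j+1}|.$$

Sum (8) over $j$. By (7), the Cauchy–Schwarz inequality and Lemma 2.2,

$$2e^{-E}\ge\lambda-O\Big(\varepsilon^2+\frac{t^2}{z^2}+\frac{\varepsilon t}z\Big)\ge\Lambda-O(\varepsilon^2).$$

Thus $E\le L+C_1\varepsilon^2$ with an absolute constant $C_1$.

Now take the largest $m$ for which $E>L+C_1\varepsilon^2$. For small $\varepsilon$ it satisfies (4), by Lemma 2.1. So this sample size is insufficient, and hence so is every smaller one. Since $\kappa\asymp\varepsilon^2$, the claim follows.

*The case $\varepsilon>\varepsilon_1$.* By adding at most one example we may assume that $m$ is even. Apply $T$ to the rates $\frac12\pm\varepsilon'$ and let $\varepsilon'\downarrow\varepsilon$. The two laws agree on samples with $S=m/2$, so

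$$2\delta\ge\binom m{m/2}2^{-m}e^{-m\kappa/2}\gtrsim\frac{e^{-m\kappa/2}}{\sqrt m}.$$

On the other hand $\delta\asymp e^{-z^2/2}/z$. If $m\le z^2/\kappa$, then $\sqrt m\lesssim z$, and so $m\kappa\ge z^2-O(1)$. As $\kappa\gtrsim1$, this finishes the proof. □

## 5. Upper bound for arbitrary loss function

Until Theorem 5.1, $\varepsilon$ is small. We lower $W$ slightly to leave room for the errors in Lemmas 3.3 and 3.4.

Let $K\ge2$ be an absolute constant, to be chosen in Lemma 5.3. How small $\varepsilon$ must be may depend on $K$. Until $K$ is chosen, implied constants do not depend on it. Put

$$u_0=(8K)^{-1/2},\qquad W_0=2z^2u_0^2,\qquad\bar W=\min(W,W_0),\qquad U=\bar W-K\Big(\varepsilon^2\bar W+\frac{\bar W^2}{z^2}\Big).$$

When $K\varepsilon^2\le\frac14$, the function $U$ is even, nondecreasing in $|x|$, and satisfies $\bar W/2\le U\le\bar W$.

**Lemma 5.1.** Every section of $U$ has $\lambda\le\Lambda+C_K\varepsilon^2$, where $C_K$ depends only on $K$.

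**Proof:**
We may assume $\lambda>\Lambda$. Then Lemma 2.2 applies with $G=\min(\bar W,1)$.

Where $W\le W_0$, we have $e^{-U}-e^{-W}\le Ke^{-W/2}(\varepsilon^2W+W^2/z^2)$. Elsewhere, $e^{-U}\le e^{-W_0/2}\lesssim G^2/W_0^2$. In both cases $e^{-U}-e^{-W}\lesssim K^2(\varepsilon^2+G^2/z^2)$. Hence

$$\lambda-\Lambda\le2\sum_j\big(e^{-U(x_j)}-e^{-W(x_j)}\big)\psi_j\psi_{j+1}\lesssim K^2\Big(\varepsilon^2+\frac{t^2}{z^2}\Big)=2K^2\varepsilon^2.\qquad\square$$

Put $E_0=L-(C_K+1)\varepsilon^2$, and let $m$ be the least integer for which

$$E\le E_0-K\varepsilon^2. \tag{9}$$

By Lemma 2.1, $0\le E\le E_0\le L$ for small $\varepsilon$, so (4) holds.

**Lemma 5.2.** There are functions $A,B:\mathbb R\to(0,2]$ with

$$A(x)B(x)=e^{2(E_0-U(x))},\qquad A(x+1)+B(x)=2, \tag{10}$$

which have the following properties.

1. $B(x)+B(-1-x)\le2$ for $-1\le x\le0$.
2. On $(-\infty,0]$, the function $A$ is nonincreasing and $B\le e^{E_0}\le A$.
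3. On $(-\infty,0]$, we have $(A-1)^4\lesssim\bar W^2+t^2$.

**Proof:**
By Lemma 5.1, for every section $J$ of $U$, all eigenvalues of $2I-e^{E_0}J$ are at least $2-2e^{-\varepsilon^2}>0$.

For an integer $N\ge1$ put $A_N=2$ on $[-N,-N+1)$, and define $A_N,B_N$ on $[-N,\infty)$ by (10). The values of $A_N$ are pivots in the Gaussian elimination of matrices $2I-e^{E_0}J$. They are therefore at least $2-2e^{-\varepsilon^2}$. The recursion is increasing in $A_N(x)$, so $A_N$ decreases with $N$. Let $A,B$ be the limits as $N\to\infty$.

For $-1\le x\le0$, take the section whose points $x_j$ form $(x+\mathbb Z)\cap[-N,N]$, and eliminate from both ends. Since $U$ is even, the last pivot is $2-B_N(x)-B_N(-1-x)$. It is positive, which proves property 1.

The function $U$ is nonincreasing on $(-\infty,0]$. Induction over unit intervals shows that $A_N$ is nonincreasing and $B_N$ is nondecreasing on $[-N,0]$, and the same holds for the limits. Property 1 gives $B(0)\le2-B(-1)=A(0)$. Together with $A(0)B(0)=e^{2E_0}$, this proves property 2.

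Put $\alpha=A-1$, which lies in $[0,1]$ for $x\le0$. By (10),

$$\alpha(x+1)\le\frac{\alpha(x)+2\bar W(x)}{1+\alpha(x)}\qquad(x\le0). \tag{11}$$

Letting $x\to-\infty$ and using monotonicity, we get $\alpha\le\sqrt{2W_0}$ on $(-\infty,0]$.

Let $d=\sqrt8\,t$, a Lipschitz constant of $\sqrt{\bar W}$, and put $\beta=3(\sqrt{\bar W}+\sqrt d)$. We claim that $\alpha\le\beta$ on $(-\infty,0]$. This is already known where $\bar W=W_0$. Suppose that it holds at some $x\le-1$. If $\beta(x+1)\ge1$, it holds at $x+1$. Otherwise $\beta(x)\le\beta(x+1)+3d\le2$, and (11) gives

$$\alpha(x+1)\le\beta(x)-\tfrac13\beta(x)^2+2\bar W(x)\le\beta(x)-3d\le\beta(x+1).$$

The claim follows by induction, and it implies property 3. □

For $\varepsilon\le s\le\frac12$ write $s=\frac12+u=\frac12+2\varepsilon x$ as before. Define the threshold $\tau(s)$ by

$$\mathrm P_{s-\varepsilon}\big(\tilde S>\tau(s)\big)=\tilde F(A(x)). \tag{12}$$

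**Lemma 5.3.** If $K$ is a sufficiently large absolute constant and $\varepsilon$ is small, then

$$\mathrm P_{s+\varepsilon}\big(\tilde S\le\tau(s)\big)\le\tilde F(B(x))\qquad\text{for }\varepsilon\le s\le\tfrac12.$$

**Proof:**
Use the notation (5), and put $\bar\omega=\varepsilon^2(1+\bar W)+\bar W^2/z^2$. Write $\tilde F(A(x))=F(A')$ and $\tilde F(B(x))=F(B')$. Then $\xi=-\ln A'$, and we must show that $\xi+\eta\ge-\ln(A'B')$.

By Lemma 5.2, $(B-1)_+\le e^{E_0}-1\lesssim\min(t,1)$. Lemmas 3.4 and 5.2, together with (9), give

$$-\ln(A'B')\le2(U-E_0)+O(\bar\omega)\le2(\bar W-E)-2K\bar\omega+O(\bar\omega).$$

It therefore suffices to prove

$$\xi+\eta\ge2(\bar W-E)-O(\bar\omega) \tag{13}$$

with a constant independent of $K$.

The probability (12) lies in $[\delta/2,\delta]$, so $0\le X\le z$. Lemma 3.1 with $v=\frac14$ gives

$$m(s-\varepsilon)-2\le\tau(s)\le m(s-\varepsilon)+2+\tfrac12z\sqrt m\le m(s+\varepsilon)-2.$$

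If $|u|\le u_0$, then $\bar W=W$ and Lemma 3.3 applies. Here $|\xi|\le A-1\le1$, so

$$\varepsilon(|u|+\varepsilon)|\xi|\le2\varepsilon^2+z^2u^4+(A-1)^4/z^2\lesssim\bar\omega.$$

This proves (13) in this case.

If $|u|>u_0$, use Lemma 3.1 with $v=\frac14-(u_0-\varepsilon)^2$. It gives

$$X\sqrt{mv}\ge\tau(s)-m(s-\varepsilon)-2,\qquad Y\sqrt{mv}\ge m(s+\varepsilon)-\tau(s)-2.$$

The first inequality also holds when its right side is negative, because $X\ge0$. Thus $X+Y\ge(2m\varepsilon-4)/\sqrt{mv}$.

As $\varepsilon\to0$, the ratio of this bound to $2z$ tends to $(1-4u_0^2)^{-1/2}>1+2u_0^2$, uniformly in $\delta$. For small $\varepsilon$ we obtain $\xi+\eta\ge4z^2u_0^2=2\bar W$, which implies (13). □

**Theorem 5.1.** For all $0<\varepsilon<\frac12$ and $0<\delta\le\frac12$, there is an estimator which is valid for every loss with values in $[0,1]$ and uses at most $(z^2-2L)/\kappa+O(1)$ examples.

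**Proof:**
*Small $\varepsilon$.* The sample size defined by (9) is as required. Extend the thresholds by $\tau(s)=m-\tau(1-s)$ for $\frac12<s\le1-\varepsilon$.

The function $\tau$ is nondecreasing on $[\varepsilon,\frac12]$, because $\tilde S$ increases stochastically with $p$ and $A$ is nonincreasing. Since $B(0)\le A(0)$, Lemma 5.3 and symmetry give

$$\mathrm P_{1/2-\varepsilon}\big(\tilde S>m-\tau(\tfrac12)\big)\le\mathrm P_{1/2-\varepsilon}\big(\tilde S>\tau(\tfrac12)\big).$$

Hence $\tau(\frac12)\le m/2$, and $\tau$ is nondecreasing on all of $[\varepsilon,1-\varepsilon]$. Define

$$T=\sup\{s\in[\varepsilon,1-\varepsilon]:\tau(s)<\tilde S\},\qquad\sup\emptyset=\varepsilon.$$

Then

$$\mathrm P_p(|T-p|>\varepsilon)\le\mathrm P_p\big(\tilde S>\tau(p+\varepsilon)\big)+\mathrm P_p\big(\tilde S\le\tau(p-\varepsilon)\big), \tag{14}$$

where a term is omitted if the argument of $\tau$ lies outside $[\varepsilon,1-\varepsilon]$.

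Write $p-\varepsilon=\frac12+2\varepsilon x$. If $p\le\frac12-\varepsilon$, the right side of (14) is at most $\tilde F(A(x+1))+\tilde F(B(x))=\delta$. If $\frac12-\varepsilon<p\le\frac12+\varepsilon$, it is at most $\tilde F(B(-1-x))+\tilde F(B(x))\le\delta$, by property 1 of Lemma 5.2. The remaining values of $p$ follow by symmetry.

*The case $\varepsilon>\varepsilon_1$.* Here $L/\kappa=O(1)$, and an affine estimator suffices. Put

$$w(s)=\frac12+\frac{4\varepsilon\,(s-\frac12)}{(1-4\varepsilon^2)\ln\frac{1+2\varepsilon}{1-2\varepsilon}},$$

and let $T$ be $w^{-1}(S/m)$, truncated to $[\varepsilon,1-\varepsilon]$. For $s$ in this interval, $w(s)\in[\varepsilon/2,1-\varepsilon/2]$.

The function $D$ is jointly convex. Its tangent plane at $(\frac12,\frac12-\varepsilon)$ shows that $w=w(s)$ and $p=s-\varepsilon$ satisfy $w>p$ and $D(w\|p)\ge\kappa/2$. For $p>0$ put $\theta=\ln\frac{w(1-p)}{p(1-w)}$, which is at least $D(w\|p)$. A change of measure gives

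$$\mathrm P_p(S\ge mw)=e^{-mD(w\|p)}\sum_{k\ge mw}e^{-\theta(k-mw)}\,\mathrm P_w(S=k)\lesssim\frac{e^{-m\kappa/2}}{\sqrt m},$$

since $\theta\gtrsim1$ and $\max_k\mathrm P_w(S=k)\lesssim m^{-1/2}$. For $p=0$ the probability is zero. The other tail is symmetric.

For $m\ge z^2/\kappa+C_2$, the failure probability is therefore $O(\delta\sqrt\kappa\,e^{-C_2\kappa/2})$. Since $\kappa\ge4\varepsilon_1^2$, this is at most $\delta$ for a large absolute constant $C_2$. □

Theorems 4.1 and 5.1 together prove (1).

## 6. Optimal reliability and comparison with the empirical error

Let $\delta^*(m,\varepsilon)$ be the infimum of those $\delta$ for which a valid estimator with $m$ examples exists.

**Theorem 6.1.** If $0<\varepsilon\le\frac14$ and $m\varepsilon^2\ge1$, then

$$\delta^*(m,\varepsilon)=\Lambda\big(2\varepsilon^2\sqrt m\big)\,\frac{(1-4\varepsilon^2)^{m/2}}{2\varepsilon\sqrt{2\pi m}}\,\exp O\Big(\varepsilon^2+\frac1{m\varepsilon^2}\Big).$$

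**Proof:**
By (1) and Chebyshev's inequality, $0<\delta^*\le\frac14$. Let $2Q(z)=\delta^*$. Apply (1) with $\delta$ tending to $\delta^*$ from above and from below. This gives $z^2=m\kappa+2L(z\varepsilon)+O(\varepsilon^2)$, and hence

$$z=2\varepsilon\sqrt m\,\exp O\big(\varepsilon^2+1/(m\varepsilon^2)\big).$$

Substitute both relations into $2Q(z)=2z^{-1}\varphi(z)\exp O(z^{-2})$, and use the continuity estimate of Lemma 2.1. □

Let $m_{\rm emp}(\varepsilon,\delta)$ be the least $m$ such that $\mathrm P_p(|S/m-p|>\varepsilon)<\delta$ for all $p$. This is the quantity given in Table 2 of [6].

**Theorem 6.2.** For small $\varepsilon$ and all $0<\delta\le\frac12$,

$$m_{\rm emp}(\varepsilon,\delta)-m^*(\varepsilon,\delta)\asymp\frac z\varepsilon+z^2.$$

**Proof:**
By Lemma 3.1, each tail of $S/m$ has probability at most $Q((2m\varepsilon-5)/\sqrt m)$ when $2m\varepsilon\ge5$. Hence $m_{\rm emp}\le z^2/(4\varepsilon^2)+O(1/\varepsilon)$. By (1) and $L\le2t$,

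$$m^*\ge z^2/(4\varepsilon^2)-z^2-z/\varepsilon-O(1).$$

This proves the upper bound. It also shows that $m=m_{\rm emp}\ge m^*$ satisfies $m\asymp z^2/\varepsilon^2$.

For the lower bound, choose $p$ within $1/m$ of $\frac12$ so that $[mp-m\varepsilon,mp+m\varepsilon]$ contains at most $2m\varepsilon$ integers. Such a $p$ exists by averaging. The empirical error fails exactly when $S<mw_1$ or $S>mw_2$, where

$$mw_1,mw_2\in\mathbb Z+\tfrac12,\qquad w_2-w_1\le2\varepsilon,\qquad w_{1,2}=\tfrac12\mp\varepsilon+O(1/m).$$

Write the probabilities of these two events as $Q(X_1)$ and $Q(X_2)$. Both $X_i$ are positive, so the convexity of $Q$ on $[0,\infty)$ gives $X_1+X_2\ge2z$.

Put $\kappa_1=2D(\frac12+\varepsilon\|\frac12)$. By Lemma 3.2 and the smoothness of the divided difference of $r$,

$$X_1+X_2=\sqrt m\,\big(r(w_1,p)-r(w_2,p)\big)+O(z/m)\le2\sqrt{m\kappa_1}+O(z/m).$$

So $m_{\rm emp}\ge z^2/\kappa_1-O(1)$.

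Finally, $\kappa_1=4\varepsilon^2+\frac83\varepsilon^4+O(\varepsilon^6)$ and $\kappa=4\varepsilon^2+8\varepsilon^4+O(\varepsilon^6)$. Therefore

$$m_{\rm emp}-m^*\ge\big(\tfrac13-O(\varepsilon^2)\big)z^2+\frac{2L}\kappa-O(1).$$

Since $L\ge\min(z\varepsilon,\frac12)$, the right side is $\gtrsim z^2+z/\varepsilon$ for small $\varepsilon$. □

## 7. Remarks

For $\varepsilon=\delta=0.05$, Table 2 of [6] gives 390, while Lemma 2.1 places the fraction in (1) between 343 and 348. For $\varepsilon=0.01$ and $\delta=0.05$, the table gives 9650 and the fraction lies between 9405 and 9410. We have not computed the constant $C$, so these figures illustrate the formula and are not certified sample sizes.

The upper bound uses randomization, and we do not claim it for deterministic functions of the empirical error. The lower bound covers these functions as well. Sequential sampling and reuse of the training sample are outside our model.

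Several ingredients have a history.

- Shrinking a binomial estimate towards $\frac12$ goes back to Hodges and Lehmann [5], for the squared error. Their minimax risk $1/(4(\sqrt m+1)^2)$ suggests the term $-z/\varepsilon$ at fixed $\delta$.
- Principal eigenvalues appear in Levit's theory of second-order minimax estimation [8].
- Lower bounds from tests between equally spaced parameter values are familiar from Chazan, Zakai and Ziv [3]. Zeytinoglu and Mintz [11] solved a minimax fixed-width problem for a bounded location parameter.
- The left-to-right choice of thresholds for $\tilde S$ in Section 5 follows the idea of the Push algorithm [1, 2].
- Recursion (10) is a chain sequence in the sense of Wall [10]. Lemma 3.2 is a simple case of the uniform expansion of the incomplete beta function [9], and Lemma 2.2 uses the standard ground-state identity.

The new step is the reduction of the minimax problem to the matrix norm (2), with an error of $O(1)$ examples uniformly in $\varepsilon$ and $\delta$.
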